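# Statistical Inference for Maximin Effects in Typical Target Populations: Nearly Sharp Rates in the Number and Rank of the Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximin effect summarizes $L$ source regressions by the point of their convex hull closest to the origin, in a metric set by a target population. Existing guarantees of parametric interval length need nondegeneracy conditions, which can fail when the studies are similar or of low rank. We determine what is possible for degenerate sources and a typical target.

We consider sparse linear models in the usual debiasing regime, with $n$ observations per source and bounded source vectors whose convex hull stays away from the origin. "Typical" refers to any law of the target covariance under which each partial correlation on the span of the sources falls in $[-t,t]$ with probability at most $\kappa t$. An interval computed by convex programming is valid for every target. For fixed $L$ and $\kappa$, it has parametric length for all but an arbitrarily small fraction of targets.

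For fixed rank $r\ge2$ and a large constant $\kappa$, the minimax length for typical targets is $\min\{L^{\lfloor r/2\rfloor}n^{-1/2},n^{-1/4}\}$, up to a factor $\sqrt{\log L}$. For unrestricted rank, $L\le n$, sparsity level at least $\log n$ and $\kappa=(\log n)^5$, it is $\min\{e^{\Theta(L)}n^{-1/2},n^{-1/4}\}$, up to powers of $\log n$. The lower bounds also hold for point estimation.

## 1 Introduction

### 1.1 Problem formulation

A model built from several hospitals or cohorts is usually meant for many other populations, each with its own covariate distribution. Suppose that $L\ge2$ independent studies follow
$$Y_i^{(l)}=[X_i^{(l)}]^\top b^{(l)}+\epsilon_i^{(l)},\qquad 1\le i\le n,\quad 1\le l\le L, \tag{1}$$
with $b^{(l)}\in\mathbb R^p$. From the target population we observe $N$ unlabelled covariate vectors with second-moment matrix $\Sigma$.

Write $B=(b^{(1)},\dots,b^{(L)})$, and let $K$ be the convex hull of its columns. The covariate-shift maximin effect (Meinshausen and Bühlmann, 2015; Guo, 2024) is
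$$\beta^*=\arg\max_{\beta}\min_{b\in K}\{2b^\top\Sigma\beta-\beta^\top\Sigma\beta\}=\arg\min_{\beta\in K}\beta^\top\Sigma\beta . \tag{2}$$
The goal is a confidence interval (CI) for $w^\top\beta^*$, where $w$ is a given unit vector.

For fixed $L$, Guo (2024) constructed a CI that does not rely on asymptotic normality. Its length bound is of order $1/(\lambda_{\min}(\Gamma)\sqrt n)$, where $\Gamma=B^\top\Sigma B$. This eigenvalue is small whenever two studies nearly agree, and it is zero whenever $B$ has rank below $L$. Both situations are expected when the studies address the same question.

Some condition is needed, because a suitable pair $(B,\Sigma)$ forces length $n^{-1/4}$; see Section 3. In that example, however, the target is tuned to the sources, and nothing in the applications suggests such tuning. We therefore ask whether every configuration of sources admits parametric inference for most targets, and at what cost in $L$.

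### 1.2 Our results and contribution

We call a law of $\Sigma$ *diffuse* if partial correlations on the span of the sources do not concentrate near zero. A constant $\kappa$ quantifies this. Coverage is required for every target, and the law is used only to judge length. The sources may depend on $n$ and on the law, but not on the realized target.

Suppose that the sources are sparse and bounded, that $K$ stays away from the origin, and that conditions (A1) and (A2) in Section 5 hold. The shortest length attainable for all such sources, outside a fixed fraction $\delta\le0.9$ of targets, is as follows.

| Setting | Minimax length | Determined up to |
|---|---|---|
| Fixed $L$; large constant $\kappa$ | $n^{-1/2}$ | a constant |
| Fixed rank $r\ge2$; large constant $\kappa$ | $\min\{L^{\lfloor r/2\rfloor}n^{-1/2},\ n^{-1/4}\}$ | a factor of order $\sqrt{\log L}$ |
| Any rank; $L\le n$; $\kappa=(\log n)^5$ | $\min\{e^{\Theta(L)}n^{-1/2},\ n^{-1/4}\}$ | powers of $\log n$ |

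The lower bounds need a sparsity level of at least the rank in the first two rows, and at least $\log n$ in the third. There are two main results.

1. **Parametric length without an eigenvalue condition** (Theorem 1). A single interval attains these rates without knowledge of the rank or of the target law. Its length is controlled by the number of faces of $K$, whatever their shape.
2. **The face count is the true price** (Theorem 2). For any target law supported near the identity, we construct sources for which no procedure does substantially better, even when $\Sigma$ is known. With four relevant covariates, order $n^{1/8}$ studies can force length of order $n^{-1/4}$ on 90% of targets. In the setting of the third row, $\frac34\log_2n$ studies suffice, up to logarithmic factors in the length.

We also identify the dependence on $\delta$. It implies that, for fixed $L$, the minimax root mean squared error averaged over targets is $n^{-3/8}$ up to a logarithmic factor.

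### 1.3 Related works

Rothenhäusler, Meinshausen and Bühlmann (2016) proved asymptotic normality of the plug-in estimator under unique weights and strict complementarity. They noted that these conditions hold almost surely when the *sources* are drawn from a density, and they outlined conservative regions based on a relaxation. Wang, Bühlmann and Guo (2023) extended (2) to machine learning models. For cross-entropy loss, Guo, Wang, Hu and Bach (2025) obtained a general error bound of order $n^{-1/4}$ and faster rates under further conditions. We are not aware of an earlier analysis that is worst-case in the sources and typical in the target.

Generic nondegeneracy of optimization problems goes back to Spingarn and Rockafellar (1979). Our viewpoint is that of smoothed analysis (Spielman and Teng, 2004), except that only the metric is random and the polytope is left untouched. Cho and Russell (2024) randomly perturb linear programs to obtain valid inference. Our diffuseness condition resembles the volume calculations for strong faithfulness in Uhler et al. (2013). Chazal, Cohen-Steiner and Mérigot (2007) showed that metric projection, averaged over the projected point, is $1/2$-Hölder in the set. This corresponds to the $n^{-1/4}$ branch of our rates.

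The interval itself combines familiar devices: Guo's debiased estimators, inversion of optimality conditions (Hsieh, Shi and Shum, 2022), and optimization over a confidence set for a nuisance parameter (Berger and Boos, 1994). Our lower bound draws on deformed products (Amenta and Ziegler, 1999), on the exponentially long solution paths of Gärtner, Jaggi and Maria (2012), and on the sawtooth compositions of Telgarsky (2016) and Yarotsky (2017). Having many faces does not by itself give a statistical lower bound. The faces must be thin, must receive most of the targets, and must survive perturbations of size $n^{-1/2}$. Our construction has all three properties.

**Notations.** $\Delta^L$ is the probability simplex, $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, and $\|u\|_\Sigma^2=\langle u,u\rangle_\Sigma$. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and entrywise maximum norms. We write $\bar p=\max\{p,L,n\}$, and $\mathrm{Leng}$ denotes the length of an interval. The constants $c,C>0$ may change between occurrences.

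## 2 Maximin Effects: Source Configurations and Typical Targets

### 2.1 Source configurations

Fix a sparsity level $s\le p$. For $2\le r\le L$ and $\mu>0$, define
$$\Theta(r,\mu)=\Big\{B:\ \max_l\|b^{(l)}\|_0\le s,\ \ \max_l\|b^{(l)}\|_2\le3,\ \ \mathrm{rank}(B)\le r,\ \ \min_{b\in K}\|b\|_2\ge\mu\Big\}.$$
The last constraint says that some predictor explains a positive amount of variance under every source. Sources may be repeated, collinear or arbitrarily close. Taking $r=L$ removes the rank restriction.

### 2.2 Diffuse target laws

Let $W$ be a subspace and $u,v\notin W$. Project $u$ and $v$ off $W$ in the inner product $\langle\cdot,\cdot\rangle_\Sigma$, and let $\rho_\Sigma(u,v\mid W)$ be the cosine of the angle between the residuals. For centered covariates, this is the partial correlation of $u^\top X$ and $v^\top X$ given $\{x^\top X:x\in W\}$ in the target population.

A law $\Pi$ of $\Sigma$ is **$\kappa$-diffuse** on a subspace $V$, where $\kappa\ge1$, if
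$$\Pi\big(|\rho_\Sigma(u,v\mid W)|\le t\big)\le\kappa t \tag{3}$$
for all $t>0$, all subspaces $W\subset V$ and all $u,v\in V\setminus W$. The property passes to subspaces of $V$ and to mixtures of laws. The following proposition gives the basic example.

**Proposition 1.** *Let $U\in\mathbb R^{p\times q}$, $q\ge2$, be an orthonormal basis of $V$. Let $Z$ be uniform on the unit Frobenius ball of symmetric $q\times q$ matrices. If $0<\sigma<\lambda_{\min}(\Sigma_0)$, then the law of $\Sigma_0+\sigma UZU^\top$ is $\kappa$-diffuse on $V$ with $\kappa=2q(\|\Sigma_0\|_2+\sigma)/\sigma$.*

It is therefore enough that the covariances of the relevant predictors vary continuously across target sites. The constant $\kappa$ is inversely proportional to the amount of variation.

## 3 Statistical Inference Challenges: Thin Faces

Take $b^{(1)}=(h,1+\varepsilon)$ and $b^{(2)}=(-h,1-\varepsilon)$. Let $\Sigma$ have unit diagonal and off-diagonal entry $\rho$. With $g=\varepsilon/h$, the coordinate $\beta_1^*$ is the projection of
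$$-\frac{\rho+g}{1+2\rho g+g^2}$$
onto $[-h,h]$.

Changes of order $n^{-1/2}$ in $\varepsilon$ cannot be reliably detected. If $h\gtrsim n^{-1/4}$ is small and $|\rho|\le h/2$, they move $\beta_1^*$ by order $n^{-1/2}/h$, which can be as large as $n^{-1/4}$. The affected values of $\rho$, however, form a set of length of order $h$. A thin face thus amplifies noise by $1/h$, but only for a fraction of order $h$ of the targets.

With $J$ faces of width $1/J$, a constant fraction of targets can suffer amplification by $J$. A polygon gives only $J\asymp L$. In higher dimensions, a face can be very thin even though its vertices are far apart. We arrange $k(m+1)$ sources in $k$ blocks, each of which folds its input $m$ times and passes it to the next block. This produces amplification proportional to $m^k$ in dimension $2k$.

## 4 Inference Methods for Maximin Effects

### 4.1 Debiased estimators

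We estimate $\theta=B^\top w$ and $\Gamma$ by a simplified form of the construction in Guo (2024), which builds on Javanmard and Montanari (2014).

Split each source in half. Let $\hat b^{(l)}$ be the Lasso estimator from the first half, with penalty $\lambda_0=C_1\sqrt{\log\bar p/n}$. Let $(\tilde X^{(l)},\tilde Y^{(l)})$ be the second half, of size $n_2=\lceil n/2\rceil$, with sample second-moment matrix $\hat\Sigma^{(l)}$. Let $\hat\Sigma$ be the sample second-moment matrix of the target. For $x\in\mathbb R^p$, define
$$\hat u_l(x)\in\arg\min\{u^\top\hat\Sigma^{(l)}u:\|\hat\Sigma^{(l)}u-x\|_\infty\le\lambda_0\},$$
$$R_l(x)=\hat u_l(x)^\top[\tilde X^{(l)}]^\top(\tilde Y^{(l)}-\tilde X^{(l)}\hat b^{(l)})/n_2,$$
with $\hat u_l(x)=0$ if the constraint is infeasible. Set
$$\hat\theta_l=w^\top\hat b^{(l)}+R_l(w),\qquad \check\Gamma_{ll'}=[\hat b^{(l)}]^\top\hat\Sigma\hat b^{(l')}+R_l(\hat\Sigma\hat b^{(l')})+R_{l'}(\hat\Sigma\hat b^{(l)}).$$
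Finally, let $\hat\Gamma$ be a positive semidefinite matrix nearest to $\check\Gamma$ in $\|\cdot\|_\infty$, as in Datta and Zou (2017).

### 4.2 The confidence interval

Put $\tau=C_2\sqrt{\log(L/\alpha)/n}$. The constants $C_1$ and $C_2$ are specified in Proposition 2.

**Step 1: Plausible weights.** For a matrix $A$, define the optimality gap $G_A(\gamma)=\gamma^\top A\gamma-\min_l(A\gamma)_l$. It vanishes at every minimizer of $\gamma^\top A\gamma$ over $\Delta^L$. Let
$$\hat S=\{\gamma\in\Delta^L:G_{\hat\Gamma}(\gamma)\le2\tau\}.$$

**Step 2: Aggregation.** Report
$$\mathrm{CI}=\Big[\min_{\gamma\in\hat S}\hat\theta^\top\gamma-\tau,\ \ \max_{\gamma\in\hat S}\hat\theta^\top\gamma+\tau\Big]. \tag{4}$$

The set $\hat S$ is nonempty and convex, so each endpoint solves a convex program in $L$ variables. The procedure does not use $r$, $\mu$, $\Pi$ or the faces of $K$.

## 5 Theoretical Justification

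We use two assumptions, with a known constant $M\ge2$.

**(A1)** The $L+1$ samples are independent, each consists of i.i.d. observations, and $N\ge n$. Every source or target covariate vector $X$ satisfies $\mathbf E\exp\{(u^\top X)^2/M^2\}\le2$ for unit vectors $u$, and $\mathbf EXX^\top$ has eigenvalues in $[1/M,M]$. The errors satisfy $\mathbf E(\epsilon\mid X)=0$ and $\mathbf E\{\exp(\epsilon^2/M^2)\mid X\}\le2$.

**(A2)** Every $b^{(l)}$ is $s$-sparse with $\|b^{(l)}\|_2\le3$, and $s\log\bar p\le\sqrt n$.

All target laws below are supported on matrices with the eigenvalue bounds in (A1).

**Proposition 2.** *There are constants $C_1,C_2,n_0$, depending only on $M$, such that under (A1) and (A2), for $n\ge n_0$ and $\alpha\in[1/n,1/2]$, we have $\tau\le1$ and the event*
$$\mathcal E=\{\|\hat\theta-\theta\|_\infty\le\tau,\ \|\hat\Gamma-\Gamma\|_\infty\le\tau\}$$
*has probability at least $1-\alpha$.*

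We next introduce the quantity that replaces $\lambda_{\min}(\Gamma)$. Let $\mathcal P(K)$ be the set of pairs $(F,F')$ of nonempty faces of $K$, with $K$ itself counted as a face, such that
$$F\subset F',\qquad \dim F'=\dim F+1,\qquad 0\notin\mathrm{aff}(F).$$
For such a pair, choose $x\in F$ and $x'\in F'\setminus F$, and set $W_F=\mathrm{span}(F-F)$. Define
$$\rho_{F,F'}=\rho_\Sigma(x,x'-x\mid W_F),\qquad \rho_*=\min_{(F,F')\in\mathcal P(K)}|\rho_{F,F'}|,$$
with $\rho_*=1$ if there are no pairs. These numbers do not depend on the choice of $x$ and $x'$.

**Proposition 3.** *If $0\notin K$, then every $\gamma\in\Delta^L$ satisfies*
$$G_\Gamma(\gamma)\ \ge\ \|B\gamma-\beta^*\|_\Sigma^2+\rho_*\,\|\beta^*\|_\Sigma\,\|B\gamma-\beta^*\|_\Sigma .$$

The proof uses interiority and strict complementarity arguments familiar from the analysis of the Frank–Wolfe method (Guélat and Marcotte, 1986). What matters here is that the constant is a partial correlation. It does not shrink with the size or thickness of a face, and the weights need not be unique.

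Define
$$\Phi(L,r)=\min\Big\{L2^L,\ \ r2^{r+1}\binom{L}{\lfloor r/2\rfloor}\Big\}.$$

**Theorem 1.** *Suppose that the conditions of Proposition 2 hold.*

*(a) For all sources and every target, the interval (4) contains $w^\top\beta^*$ with probability at least $1-\alpha$.*

*(b) Let $B\in\Theta(r,\mu)$, let $\Pi$ be $\kappa$-diffuse on the column space of $B$, and let $\delta\in(0,1)$. For every $\Sigma$ outside a set of $\Pi$-measure at most $\delta$, with probability at least $1-\alpha$,*
$$\mathrm{Leng}(\mathrm{CI})\le C\min\left\{\frac{\kappa\,\Phi(L,r)}{\mu\,\delta}\sqrt{\frac{\log(L/\alpha)}{n}},\ \ \Big(\frac{\log(L/\alpha)}{n}\Big)^{1/4}\right\},$$
*where $C$ depends only on $M$.*

The bound is uniform over $\Theta(r,\mu)$. It therefore covers sources that approach one another at any rate as $n$ grows.

**Remark 1.** If $\gamma$ minimizes $\gamma^\top A\gamma$ over $\Delta^L$, then $G_\Gamma(\gamma)\le2\|A-\Gamma\|_\infty$. Proposition 3 therefore also applies to plug-in weights and to the sampled weights of Guo (2024). For fixed $L$ and $N\gtrsim\max\{n,p\}$, the matrices retained by that sampling procedure lie uniformly within $O_P(n^{-1/2})$ of $\Gamma$. Its interval then has parametric length for typical targets throughout $\Theta(r,\mu)$. This remark concerns its length only.

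## 6 Optimality: The Price of Many Studies

For the lower bounds we use the Gaussian submodel. The source covariates are $N(0,I_p)$, the errors are independent $N(0,1)$, and the target covariates are $N(0,\Sigma)$. Write $\mathbf P_{B,\Sigma}$ for the law of the data, and take $w=e_1$. An interval is *honest* if it has coverage at least $1-\alpha$ for every $B\in\Theta(r,\mu)$ and every target satisfying (A1). All procedures may use $\Sigma$.

**Theorem 2.** *There are universal constants $c_0,c>0$ with the following property. Let $k,m$ be positive integers, with $m\ge2$ unless $k=1$, such that $2k\le\min\{r,s\}$ and $k(m+1)\le L$. Let $\mu\in(0,1/4]$, $\delta\in(0,0.9]$ and $\sigma\in(0,c_0]$ satisfy*
$$\mu\sigma\le c_0k^{-3},\qquad m^k\le\delta\sigma\sqrt\mu\;n^{1/4}. \tag{5}$$
*Let $\Pi$ be any law on $\{\Sigma:\|\Sigma-I\|_2\le\sigma\}$, and put*
$$\ell_n=\frac{c\,m^k}{k^2\,\delta\,\sigma\sqrt n}.$$

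*(a) There exist $B\in\Theta(r,\mu)$ and a set $\mathcal T$ with $\Pi(\mathcal T)>\delta$ such that every honest interval satisfies*
$$\mathbf P_{B,\Sigma}(\mathrm{Leng}\ge\ell_n)\ge0.9-2\alpha\qquad\text{for all }\Sigma\in\mathcal T .$$

*(b) For every estimator $\hat t$, there exists $B\in\Theta(r,\mu)$ such that*
$$\int\mathbf P_{B,\Sigma}(|\hat t-\beta_1^*|\ge\ell_n/2)\,d\Pi(\Sigma)\ge0.45\,\delta .$$

*In both parts, $B$ is supported on the first $2k$ covariates.*

To compare the two theorems, call $(B,\Pi)$ *admissible* if $B\in\Theta(r,\mu)$ and $\Pi$ is $\kappa$-diffuse on the column space of $B$. Let $\mathcal L_n(\kappa,\delta)$ be the infimum of those $\ell$ for which some honest interval satisfies
$$\Pi\big\{\Sigma:\mathbf P_{B,\Sigma}(\mathrm{Leng}>\ell)>\alpha\big\}\le\delta$$
for every admissible pair. In the following corollaries, $\alpha,\mu\in(0,1/4]$ are fixed, (A1) and (A2) hold, and $n$ is sufficiently large. Constants depend only on $M$ and the quantities declared fixed.

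**Corollary 1 (fixed rank).** *Fix $r\ge2$. There is $\kappa_0(r)$ such that, for all $L\ge r$, $s\ge r$, $\kappa\ge\kappa_0(r)$ and $\delta\in(0,0.9]$,*
$$c\min\Big\{\frac{\kappa L^{\lfloor r/2\rfloor}}{\delta\sqrt n},\ n^{-1/4}\Big\}\ \le\ \mathcal L_n(\kappa,\delta)\ \le\ C\sqrt{\log L}\,\min\Big\{\frac{\kappa L^{\lfloor r/2\rfloor}}{\delta\sqrt n},\ n^{-1/4}\Big\}.$$

The exponent $\lfloor r/2\rfloor$ is the one in McMullen's (1970) upper bound theorem for face numbers of polytopes.

**Corollary 2 (unrestricted rank).** *Fix $\delta\in(0,0.9]$. Let $r=L$, $3\le L\le n$, $s\ge\log n$ and $\kappa=(\log n)^5$. Then*
$$\frac{c}{(\log n)^2}\min\Big\{\frac{2^{L/3}}{\sqrt n},\ n^{-1/4}\Big\}\ \le\ \mathcal L_n(\kappa,\delta)\ \le\ C(\log n)^7\min\Big\{\frac{2^{L}}{\sqrt n},\ n^{-1/4}\Big\}.$$
*In particular, $\mathcal L_n=n^{-1/2+o(1)}$ if and only if $L=o(\log n)$.*

The hard target law in Corollary 2 has radius of order $(\log n)^{-4}$. Theorem 2 also allows a constant radius, provided that $\mu$ is at most of order $(\log n)^{-3}$.

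**Corollary 3 (average risk).** *Fix $L\ge r\ge2$ and $\kappa\ge\kappa_0(r)$, and let $s\ge2$. With the supremum taken over admissible pairs,*
$$c\,n^{-3/4}\ \le\ \inf_{\hat t}\sup_{(B,\Pi)}\int\mathbf E_{B,\Sigma}(\hat t-\beta_1^*)^2\,d\Pi(\Sigma)\ \le\ C\Big(\frac{\log n}{n}\Big)^{3/4}.$$

## 7 Conclusion and Discussions

For a fixed number of studies with a common signal, ill-conditioned sources do not prevent parametric inference for most targets. As the number of studies grows, the worst-case cost follows the largest possible number of faces of their convex hull. This cost is linear in $L$ at ranks two and three, polynomial at any fixed rank, and exponential in general.

The results have several limitations. A factor $\sqrt{\log L}$ remains in Corollary 1, and the base of the exponential is located only between $2^{1/3}$ and $2$. Diffuseness is needed on the span of the sources, and a perturbation spread over all $p$ covariates gives a constant in Proposition 1 that grows with $p$. The hard configurations are carefully designed, so the lower bounds do not describe randomly generated sources. Finally, the constants in (4) are conservative, and practical use would require a data-driven choice of $\tau$.

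---

# Supplement

Section A proves the propositions, Sections B and C prove the theorems, and Section D proves the corollaries.

## A Proofs of Propositions 1, 2 and 3

### A.1 Proof of Proposition 1

Without changing the partial correlation, we may take $u$ and $v$ to be Euclidean unit vectors orthogonal to $W$. If the columns of $P$ form a basis of $W$, the partial covariance is
$$u^\top\Sigma v-u^\top\Sigma P(P^\top\Sigma P)^{-1}P^\top\Sigma v .$$
On the event in (3), its absolute value is at most $M_0t$, where $M_0=\|\Sigma_0\|_2+\sigma$.

Let $A=(uv^\top+vu^\top)/\|uv^\top+vu^\top\|_F$. Since $AP=0$, the partial covariance is affine along each line $\Sigma+xA$. Its slope is $u^\top Av=\|uv^\top+vu^\top\|_F/2\ge1/\sqrt2$. Hence, in the space of $Z$, the event meets each line with unit direction $U^\top AU$ in a set of length at most $2\sqrt2M_0t/\sigma$.

That space has dimension $d=q(q+1)/2$. The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt{(d+1)/(2\pi)}\le q/\sqrt{2\pi}$. By Fubini's theorem, the event has probability at most $2qM_0t/\sigma$. ∎

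### A.2 Proof of Proposition 2

We use two standard facts under (A1) and (A2). First, for large $C_1$ and $n$, each error $d_l=b^{(l)}-\hat b^{(l)}$ satisfies
$$\|d_l\|_1\le Cs\lambda_0,\qquad\|d_l\|_2^2\le Cs\lambda_0^2$$
with probability at least $1-\bar p^{-3}$ (Bickel, Ritov and Tsybakov, 2009; Rudelson and Zhou, 2013). Since $s\lambda_0^2\le C/\sqrt n$, this also gives $\|\hat b^{(l)}\|_2\le4$.

Second, by Bernstein's inequality, for fixed $u,v$ and $0<y\le n$,
$$|u^\top(\hat\Sigma-\Sigma)v|\le C\|u\|_2\|v\|_2\sqrt{y/n} \tag{6}$$
with probability at least $1-2e^{-y}$. The same holds for $\hat\Sigma^{(l)}$ and its mean $\Sigma^{(l)}$.

Condition on the first halves, and apply (6) with $y=6\log\bar p$ to at most $C\bar p^3$ pairs of vectors. Outside an event of total probability at most $C\bar p^{-2}\le\alpha/2$, the Lasso bounds and the following statements hold for all $l,l'$:

- The vector $(\Sigma^{(l)})^{-1}w$ is feasible for $\hat u_l(w)$, and $(\Sigma^{(l)})^{-1}\Sigma\hat b^{(l')}$ is feasible for $\hat u_l(\hat\Sigma\hat b^{(l')})$. Both have objective value at most $C$.
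- $|d_l^\top\hat\Sigma d_{l'}|\le C/\sqrt n$.

For each of these loadings $x$,
$$R_l(x)-x^\top d_l=(\hat\Sigma^{(l)}\hat u_l(x)-x)^\top d_l+\hat u_l(x)^\top[\tilde X^{(l)}]^\top\tilde\epsilon^{(l)}/n_2 .$$
The first term is at most $\lambda_0\|d_l\|_1\le C/\sqrt n$ in absolute value. Given all covariates and the first halves, the second term is centered and sub-Gaussian with variance proxy $C/n$. Moreover, $\hat\theta_l-\theta_l=R_l(w)-w^\top d_l$ and
$$\begin{aligned}\check\Gamma_{ll'}-\Gamma_{ll'}={}&\{R_l(\hat\Sigma\hat b^{(l')})-d_l^\top\hat\Sigma\hat b^{(l')}\}+\{R_{l'}(\hat\Sigma\hat b^{(l)})-d_{l'}^\top\hat\Sigma\hat b^{(l)}\}\\&-d_l^\top\hat\Sigma d_{l'}+[b^{(l)}]^\top(\hat\Sigma-\Sigma)b^{(l')}.\end{aligned}$$
Apply a union bound to the sub-Gaussian terms, and apply (6) with $y=\log(8L^2/\alpha)$ to the last term. Outside a further event of probability $\alpha/2$, all these errors are at most $\tau/2$, provided that $C_2$ is large.

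Since $\Gamma$ is positive semidefinite, $\|\hat\Gamma-\Gamma\|_\infty\le2\|\check\Gamma-\Gamma\|_\infty$. Finally, $\log(L/\alpha)\le2\sqrt n$, so $\tau\le1$ for large $n$. ∎

### A.3 Proof of Proposition 3

All norms and projections in this proof refer to $\langle\cdot,\cdot\rangle_\Sigma$. Put $\eta=\rho_*\|\beta^*\|$, $\beta=B\gamma$ and $d=\beta-\beta^*$. Then
$$G_\Gamma(\gamma)=\max_{b\in K}\langle\beta,\beta-b\rangle.$$

Let $m_F$ be the point of least norm in $\mathrm{aff}(F)$. It is the residual of any $x\in F$ after projection on $W_F$. For $(F,F')\in\mathcal P(K)$, let $e_{F,F'}$ be the unit vector in $W_{F'}$ that is orthogonal to $W_F$ and points into $F'$. Then
$$\langle m_F,e_{F,F'}\rangle=\rho_{F,F'}\|m_F\|,\qquad m_{F'}=m_F-\langle m_F,e_{F,F'}\rangle e_{F,F'} . \tag{7}$$
Let $F^*$ be the face that contains $\beta^*$ in its relative interior, so that $m_{F^*}=\beta^*\ne0$. Write $d=d_0+d_1$, with $d_0\in W_{F^*}$ and $d_1\perp W_{F^*}$.

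*Directions within $F^*$.* If $F$ is a facet of $F^*$, then $\|m_F\|\ge\|\beta^*\|>0$, so $(F,F^*)\in\mathcal P(K)$. By (7), the distance from $\beta^*$ to $\mathrm{aff}(F)$ is $|\rho_{F,F^*}|\,\|m_F\|\ge\eta$. Hence $F^*$ contains the ball of radius $\eta$ around $\beta^*$ in $\mathrm{aff}(F^*)$. In particular, it contains $b=\beta^*-\eta d_0/\|d_0\|$, where we take $b=\beta^*$ if $d_0=0$.

*Directions leaving $F^*$.* Project the tangent cone of $K$ at $\beta^*$ onto $W_{F^*}^\perp$. The result is a pointed cone whose extreme rays are spanned by the vectors $e_{F^*,F'}$. Thus $d_1=\sum_{F'}c_{F'}e_{F^*,F'}$ with $c_{F'}\ge0$. Optimality of $\beta^*$ gives $\langle\beta^*,e_{F^*,F'}\rangle\ge0$, so (7) gives $\langle\beta^*,e_{F^*,F'}\rangle\ge\eta$. Therefore
$$\langle\beta^*,d\rangle=\langle\beta^*,d_1\rangle\ge\eta\sum_{F'}c_{F'}\ge\eta\|d_1\| .$$

Combining the two parts,
$$G_\Gamma(\gamma)\ge\langle\beta,\beta-b\rangle=\|d\|^2+\langle\beta^*,d\rangle+\eta\|d_0\|\ge\|d\|^2+\eta\|d\|. \qquad ∎$$

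## B Proof of Theorem 1

**Coverage.** On $\mathcal E$, every $\gamma\in\Delta^L$ satisfies $|G_{\hat\Gamma}(\gamma)-G_\Gamma(\gamma)|\le2\tau$ and $|\hat\theta^\top\gamma-w^\top B\gamma|\le\tau$. Any $\gamma^*\in\Delta^L$ with $B\gamma^*=\beta^*$ has $G_\Gamma(\gamma^*)=0$. It therefore lies in $\hat S$, which proves (a).

**Length.** On $\mathcal E$, every $\gamma\in\hat S$ has $G_\Gamma(\gamma)\le4\tau$. Proposition 3 and $\|\beta^*\|_\Sigma\ge\mu/\sqrt M$ give
$$\mathrm{Leng}(\mathrm{CI})\le4\tau+2\sqrt M\min\Big\{\frac{4\sqrt M\tau}{\mu\rho_*},2\sqrt\tau\Big\}\le C\min\Big\{\frac{\tau}{\mu\rho_*},\sqrt\tau\Big\}. \tag{8}$$
The set $\mathcal P(K)$ does not depend on $\Sigma$, so (3) yields
$$\Pi(\rho_*\le t)\le\kappa\,|\mathcal P(K)|\,t. \tag{9}$$
It remains to show that $|\mathcal P(K)|\le\Phi(L,r)$. Part (b) then follows by taking $t=\delta/(\kappa\Phi(L,r))$.

A face $F$ is determined by the sources it contains, and $F'$ is determined by $F$ and one further source. This gives the bound $L2^L$.

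For the other bound, let $d=\dim K\le r$. If $d\le1$, there are at most two pairs. For $d\ge2$, we use the upper bound theorem for flags (Billera and Ehrenborg, 2000): among $d$-polytopes with a given number of vertices, the cyclic polytope maximizes the number of chains of faces with any prescribed dimensions.

The cyclic polytope is simplicial and has at most $2\binom{L}{\lfloor d/2\rfloor}$ facets. Each facet contains at most $d2^{d-1}$ nested pairs of faces of consecutive dimensions, and forms one more pair with the whole polytope. The total is at most
$$d2^{d+1}\binom{L}{\lfloor d/2\rfloor}\le r2^{r+1}\binom{L}{\lfloor r/2\rfloor}. \qquad ∎$$

## C Proof of Theorem 2

We build thin simplices, lift them to faces of $K$, and translate them so that enough targets project well inside one of them. We then tilt that face by an amount that cannot be reliably detected. Throughout, $c_0$ is a sufficiently small universal constant and $\|\cdot\|$ is the Euclidean norm. Put
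$$d=2k-1,\quad E=m^k,\quad a=1-\frac1{2k},\quad\omega=\frac1{4k^2},\quad\zeta=\frac{\omega}{400k},$$
$$\varepsilon=\frac1{10\sqrt n},\quad\Lambda=2\varepsilon E^2,\quad H=1440k^2\delta\sigma\mu,\quad D=\frac{\mu\varepsilon E}{H}.$$
From (5) and $k^2\le2E$, we obtain
$$H\le\frac1{6\sqrt{2k}},\qquad\Lambda\le\mu,\qquad\frac{2\Lambda}{H}\le\sigma,\qquad\varepsilon\le2880\,\sigma D,\qquad\frac{50DE}{H}\le\frac{5}{1440^2k^4}\le\zeta. \tag{10}$$

### C.1 Thin simplices

Write points of $\mathbb R^d$ as $x=(z_1,\dots,z_k,t_2,\dots,t_k)$, and set $t_1=1-\sum_{j\ge2}t_j$. Let $o(i)$ equal one for odd $i$ and zero for even $i$. For $1\le j\le k$ and $0\le i\le m$, let $x^{j,i}$ be the point with
$$t_j=1,\qquad z_j=i/m,\qquad z_{j+1}=-a\,o(i)\ \ (\text{if }j<k),$$
and with all other $t$ and $z$ coordinates equal to zero.

For $I=(i_1,\dots,i_k)\in\{0,\dots,m-1\}^k$, let $T_I$ be the convex hull of the $2k$ points $x^{j,i_j}$ and $x^{j,i_j+1}$. Define affine functions of $x$ recursively by
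$$y_j=m(z_j+a\phi_{j-1}^{\rm odd}),\qquad\phi_j^+=y_j-i_jt_j,\qquad\phi_j^-=(i_j+1)t_j-y_j . \tag{11}$$
Here $\phi_0^{\rm odd}=0$, and $\phi_j^{\rm odd}$ equals $\phi_j^-$ if $i_j$ is odd and $\phi_j^+$ otherwise.

Substitution shows that the $\phi_j^\pm$ sum to one and that $x=\sum_j(\phi_j^-x^{j,i_j}+\phi_j^+x^{j,i_j+1})$. Thus $T_I$ is a $d$-simplex with barycentric coordinates $\phi_j^\pm$. Induction in (11) gives
$$|\partial\phi_j^\pm/\partial z_1|=a^{j-1}m^j,\qquad\|\nabla\phi_j^\pm\|_\infty\le m+\dots+m^j\le2E. \tag{12}$$
Note that $a^{k-1}\ge1/2$.

Define $Q=[0,\omega]^k\times[1/k,1/k+\omega]^{k-1}$. Let $Q_I$ be the set of $x\in Q$ whose barycentric coordinates in $T_I$ are all at least $\zeta$.

**Lemma 1.** *The sets $Q_I$ are disjoint, and their total volume is at least $0.99\,\omega^d$.*

*Proof.* On $Q$ we have $\omega\le t_j\le1/k+\omega$ for all $j\ge1$. We choose $i_1,i_2,\dots$ successively so that $i_jt_j\le y_j\le(i_j+1)t_j$. This is possible whenever $0\le y_j\le mt_j$.

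For $j=1$, that condition follows from $0\le z_1\le\omega$. For $j\ge2$, it follows from $0\le\phi_{j-1}^{\rm odd}\le t_{j-1}$, since
$$0\le z_j+a\phi_{j-1}^{\rm odd}\le\omega+a(1/k+\omega)\le1/k\le t_j .$$
With these choices, $\min\{\phi_j^-,\phi_j^+\}$ is the distance from $y_j$ to $t_j\mathbb Z$. When these distances are positive, the choices are forced. This proves disjointness.

Now let $x$ be uniform on $Q$. Given $t$ and $z_1,\dots,z_{j-1}$, the variable $y_j$ is uniform on an interval of length $m\omega$. It lies within $\zeta$ of $t_j\mathbb Z$ with probability at most
$$\frac{2\zeta(m\omega/t_j+1)}{m\omega}\le\frac{4\zeta}{\omega}=\frac{0.01}{k}.$$
A union bound over $j$ completes the proof. ∎

### C.2 Lifting the simplices to faces

Let $\lambda_j=2\varepsilon(am^2)^{k-j}$, so that $m^2\lambda_j\le\Lambda$. For $\xi=(\xi_0,\dots,\xi_m)\in[-1,1]^{m+1}$, define the heights
$$c_{j,i}(\xi)=\lambda_j(i-m/2)^2+\varepsilon\xi_i\mathbf 1\{j=k\}.$$
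They satisfy $|c_{j,i}|\le\Lambda$.

**Lemma 2.** *For every $I$ and $\xi$, let $A_{I,\xi}$ be the affine function that interpolates the heights at the vertices of $T_I$. Then $A_{I,\xi}(x^{j,i})\le c_{j,i}(\xi)$ for all $(j,i)$. Moreover, $|\partial A_{I,\xi}/\partial z_1|\le\Lambda$ and $\|\nabla A_{I,\xi}\|_\infty\le6\Lambda$.*

*Proof.* Write $A_{I,\xi}(x)=\sum_j(h_jz_j+q_jt_j)$, and put $h_{k+1}=0$. The required inequality at $(j,i)$ is
$$q_j+h_j\,i/m\ \le\ \tilde c_{j,i}:=c_{j,i}+a\,h_{j+1}o(i),$$
and equality holds at $i=i_j$ and $i=i_j+1$. It therefore suffices to show that $i\mapsto\tilde c_{j,i}$ is convex.

We prove convexity, together with $|h_j|\le m^2\lambda_j$, by downward induction on $j$. The sequence $\tilde c_{j,i}-\lambda_j(i-m/2)^2$ takes values in an interval of length at most $\lambda_j$. For $j=k$, this holds because $\lambda_k=2\varepsilon$. For $j<k$, it holds because $a|h_{j+1}|\le am^2\lambda_{j+1}=\lambda_j$.

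Hence the second differences of $\tilde c_{j,\cdot}$ are at least $2\lambda_j-2\lambda_j=0$, and
$$|h_j|=m|\tilde c_{j,i_j+1}-\tilde c_{j,i_j}|\le m\{(m-1)\lambda_j+\lambda_j\}=m^2\lambda_j .$$
This completes the induction. Finally, $|q_j|\le|c_{j,i_j}|+|h_{j+1}|+|h_j|\le3\Lambda$, and $\partial A_{I,\xi}/\partial t_j=q_j-q_1$. ∎

Let $S=\mathrm{diag}(H,1,\dots,1)$. Let $\mathcal R$ be the box $SQ$ enlarged by $9\mu\sigma$ on every side. For $v\in\mathcal R$, define the sources
$$b^{j,i}=\big(Sx^{j,i}-v,\ \ 2\mu+c_{j,i}(\xi)\big)\in\mathbb R^{2k}.$$
Set any remaining sources equal to $(Sx^{1,0}-v,3\mu)$, and pad all vectors with zeros. Call the resulting matrix $B(v,\xi)$.

We have $\|Sx^{j,i}\|\le\sqrt3$ and $\|v\|\le1$, and coordinate $2k$ of every source lies in $[\mu,3\mu]$. Hence $B(v,\xi)\in\Theta(r,\mu)$. Only the leading $2k\times2k$ block of $\Sigma$ affects $\beta^*$, and we now write $\Sigma$ for that block.

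Put $f_{I,\xi}(u)=2\mu+A_{I,\xi}(S^{-1}u)$, and let $g_{I,\xi}$ be its gradient. Lemma 2 and (10) give three facts:

- $K$ lies in the half-space $\{(u-v,y):y\ge f_{I,\xi}(u)\}$.
- For $u\in ST_I$, the point $(u-v,f_{I,\xi}(u))$ belongs to $K$, and $f_{I,\xi}(u)\in[\mu,3\mu]$.
- $\|g_{I,\xi}\|\le\Lambda/H+6\Lambda\sqrt{2k}\le\sigma$.

### C.3 Locating the maximin effect

For $\|g\|\le\sigma$, the last coordinate of $\Sigma^{-1}(-g,1)$ is positive. Define $\psi_\Sigma(g)\in\mathbb R^d$ by requiring this vector to be a positive multiple of $(\psi_\Sigma(g),1)$. Since $\|\Sigma^{-1}-I\|_2\le\sigma/(1-\sigma)$, the quotient rule shows that the Jacobian of $\psi_\Sigma$ is within $C\sigma$ of minus the identity. Thus, for $\|g\|,\|g'\|\le\sigma$,
$$\|\psi_\Sigma(g)\|\le3\sigma,\qquad\|\psi_\Sigma(g')-\psi_\Sigma(g)+(g'-g)\|\le C\sigma\|g'-g\|. \tag{13}$$

Consider the equation
$$u-f_{I,\xi}(u)\,\psi_\Sigma(g_{I,\xi})=v. \tag{14}$$
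Its left side is affine in $u$, with determinant $1-g_{I,\xi}^\top\psi_\Sigma(g_{I,\xi})\ge1-3\sigma^2$. It therefore has a unique solution $u_{I,\xi}$.

Suppose that $u_{I,\xi}\in ST_I$, and let $\beta=(u_{I,\xi}-v,f_{I,\xi}(u_{I,\xi}))$. This point belongs to $K$ and to the boundary of the half-space above. By (14), $\Sigma\beta$ is a positive multiple of the inward normal $(-g_{I,\xi},1)$. So $\beta$ minimizes the $\Sigma$-norm over the half-space, and hence over $K$. We have shown that
$$u_{I,\xi}\in ST_I\quad\Longrightarrow\quad\beta^*(B(v,\xi),\Sigma)=\big(u_{I,\xi}-v,\ f_{I,\xi}(u_{I,\xi})\big). \tag{15}$$

**Lemma 3.** *There is $v\in\mathcal R$ such that the set $\mathcal T=\{\Sigma:u_{I,0}\in SQ_I\text{ for some }I\}$ has $\Pi(\mathcal T)>\delta$.*

*Proof.* Fix $\Sigma$. Let $V_I$ be the image of $SQ_I$ under the left side of (14), with $\xi=0$. Then $v\in V_I$ if and only if $u_{I,0}\in SQ_I$.

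By (13), $V_I\subset\mathcal R$, and its volume is at least $(1-3\sigma^2)H\,\mathrm{vol}(Q_I)$. The sets $V_I$ are disjoint. Indeed, if $v\in V_I\cap V_{I'}$, then (15) and uniqueness of $\beta^*$ give $u_{I,0}=u_{I',0}$, and Lemma 1 gives $I=I'$.

Since $H\omega=360\delta\sigma\mu$, the fraction of $\mathcal R$ covered by these sets is at least
$$\frac{0.99(1-3\sigma^2)H\omega^d}{(H\omega+18\mu\sigma)(\omega+18\mu\sigma)^{d-1}}\ \ge\ 0.99(1-3\sigma^2)e^{-144c_0}\frac{20\delta}{20\delta+1}\ \ge\ 0.97\cdot\frac{20\delta}{19}\ >\ \delta .$$
Integrate over $\Sigma\sim\Pi$ and apply Fubini's theorem. ∎

### C.4 Tilting a face

Fix $v$ from Lemma 3. Fix $\Sigma\in\mathcal T$ and the corresponding $I$.

**Lemma 4.** *If $\xi,\xi'\in\{-1,1\}^{m+1}$ differ only in coordinate $i_k$, then*
$$|\beta_1^*(B(v,\xi),\Sigma)-\beta_1^*(B(v,\xi'),\Sigma)|\ge D/2 .$$

*Proof.* First take arbitrary $\xi,\xi'\in[-1,1]^{m+1}$. Abbreviate the associated objects as $f,g,u$ and $f',g',u'$. Interpolation at the vertices gives
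$$f'-f=\varepsilon\big\{(\xi'_{i_k}-\xi_{i_k})\phi_k^-+(\xi'_{i_k+1}-\xi_{i_k+1})\phi_k^+\big\}\circ S^{-1}. \tag{16}$$
By (10) and (12), each $\phi_j^\pm\circ S^{-1}$ is $(2E/H)$-Lipschitz. Hence $\|g'-g\|\le8\varepsilon E/H=8D/\mu$.

Suppose that $u\in ST_I$. Then $f(u)\in[\mu,3\mu]$ and $|(f'-f)(u)|\le2\varepsilon$. Subtracting the two instances of (14) gives
$$u'-u=f(u)\{\psi_\Sigma(g')-\psi_\Sigma(g)\}+\{g'^\top(u'-u)+(f'-f)(u)\}\,\psi_\Sigma(g').$$
By (10) and (13),
$$\|u'-u+f(u)(g'-g)\|\le C\sigma\,(D+\|u'-u\|).$$
Since $\|f(u)(g'-g)\|\le24D$, it follows for small $c_0$ that
$$\|u'-u\|\le25D,\qquad\|u'-u+f(u)(g'-g)\|\le D/2 . \tag{17}$$

Apply (17) first with $\xi=0$. The barycentric coordinates of $u_{I,0}$ in $ST_I$ are at least $\zeta$. Those of $u_{I,\xi'}$ differ from them by at most $50DE/H\le\zeta$. Thus $u_{I,\xi'}\in ST_I$ for every $\xi'$, and both (15) and (17) apply to every pair.

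For the pair in the lemma, (12) and (16) give $|g_1'-g_1|=2\varepsilon a^{k-1}E/H\ge D/\mu$. The second bound in (17) then gives $|u_1'-u_1|\ge D/2$, and (15) completes the proof. ∎

### C.5 Completion of the proof

Set $\ell_n=D/2=m^k/(28800\,k^2\delta\sigma\sqrt n)$. The two models in Lemma 4 differ in a single coefficient of a single source, by $2\varepsilon$. Their Kullback–Leibler divergence is $2n\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt n\,\varepsilon=0.1$.

For (a), take $B=B(v,\xi)$ with $\xi=(1,\dots,1)$. For $\Sigma\in\mathcal T$, let $\xi'$ be as in Lemma 4. Under $\mathbf P_{B,\Sigma}$, an honest interval contains both values of $\beta_1^*$ with probability at least $1-2\alpha-0.1$. These values are at least $\ell_n$ apart.

For (b), fix $\Sigma\in\mathcal T$, and pair the elements of $\{-1,1\}^{m+1}$ by flipping coordinate $i_k$. Within each pair, the two probabilities of an error of at least $\ell_n/2$ sum to at least $0.9$. The average of this probability over $\xi$ is therefore at least $0.45$. Integrate over $\mathcal T$, and choose the $\xi$ with the largest integral. ∎

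## D Proofs of the Corollaries

By Proposition 1, perturbing the leading $2k\times2k$ block of the identity with radius $\sigma\le c_0$ gives a law that is $(8k/\sigma)$-diffuse on the first $2k$ coordinates. We apply Theorem 2 to this law. Since $0.9-2\alpha>\alpha$, part (a) gives $\mathcal L_n(\kappa,\delta)\ge\ell_n$ whenever $\kappa\ge8k/\sigma$.

**Proof of Corollary 1.** The upper bound is Theorem 1. For the lower bound, put
$$k=\lfloor r/2\rfloor,\qquad\kappa_0=8k^4/c_0,\qquad\sigma=8k/\kappa,\qquad E_*=\delta\sigma\sqrt\mu\,n^{1/4}.$$
Suppose first that $E_*\ge1$. Let $m=\min\{\lfloor L/k\rfloor-1,\lfloor E_*^{1/k}\rfloor\}\ge1$. Then $m^k\ge c\min\{L^k,E_*\}$. Apply Theorem 2 with $(k,m)$ if $m\ge2$, and with $(1,1)$ otherwise. This gives
$$\mathcal L_n\ge\frac{c\min\{L^k,E_*\}}{\delta\sigma\sqrt n},$$
which is the claim.

If $E_*<1$, decrease $\kappa$ toward $\kappa_0$ and increase $\delta$ toward $0.9$ until $E_*=1$. This is possible for large $n$ and cannot increase $\mathcal L_n$. The first case then gives $\mathcal L_n\ge cn^{-1/4}$. ∎

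**Proof of Corollary 2.** For the upper bound, use Theorem 1 with $\Phi\le L2^L$. If $L\le\log_2n$, the factor $\kappa L\sqrt{\log(L/\alpha)}$ is at most $C(\log n)^7$. If $L>\log_2n$, the second term of the minimum suffices.

For the lower bound, take $\sigma=4(\log n)^{-4}$, $m=2$ and
$$k=\min\{\lfloor L/3\rfloor,\lfloor\log_2E_*\rfloor\},\qquad E_*=\delta\sigma\sqrt\mu\,n^{1/4}.$$
For large $n$, we have $1\le k\le\frac12\log n$ and $8k/\sigma\le\kappa$, and (5) holds. Theorem 2 gives
$$\mathcal L_n\ge\frac{c\min\{2^{L/3},E_*\}}{k^2\delta\sigma\sqrt n},$$
which implies the claim. ∎

**Proof of Corollary 3.** For the upper bound, use the midpoint of (4) with $\alpha=1/n$, truncated to $[-3,3]$. By (8) and (9), its average squared error is at most
$$\frac{36}{n}+C\int\min\{\tau^2/\rho_*^2,\tau\}\,d\Pi\ \le\ \frac{36}{n}+C\int_0^\tau\frac{\tau}{\sqrt y}\,dy\ \le\ C\tau^{3/2},$$
and $\tau$ is of order $\sqrt{\log n/n}$.

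For the lower bound, apply Theorem 2(b) with $k=m=1$, $\sigma=8/\kappa$ and $\delta=1/(\sigma\sqrt\mu\,n^{1/4})$. Then $\ell_n=c\sqrt\mu\,n^{-1/4}$, so the risk is at least $0.45\,\delta\,\ell_n^2/4\ge cn^{-3/4}$. ∎
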